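# Redundant multicast routing with regional SRLGs: two paths, two trees and six trees

Claude

*Autonomous unpublished manuscript*

**Abstract** We study redundant multicast routing in undirected networks whose shared risk link groups (SRLGs) are regions, namely balls of radius $r$ in the hop metric. A destination must be protected from a region whenever it would stay connected to a source if the region were enlarged to radius $R$. We prove three feasibility results. First, two trees do not suffice for any $R$. There are networks in which every destination has two paths that are diverse at radius $R$, yet even the linear programming (LP) relaxation of the tree-based model is infeasible at radius 1. Second, this relaxation is always feasible once its diversity constraints are loosened by a factor $1+O(\sqrt{r/R})$. Third, for each $r$, six trees suffice in every connected undirected network with $R=228r$. No bounded number suffices in directed networks, or with $R=r$.

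**Keywords** Multicast · Shared risk link groups · Regional failures · Independent spanning trees

## 1 Introduction

We consider multicast from two sources $S=\{s_1,s_2\}$ to a set $D\subseteq V\setminus S$ of destinations in a connected undirected network $G=(V,E)$. An SRLG is a set of links that can fail together. Liang and Chaovalitwongse [9] seek two trees, one from each source, whose two paths to any destination share no SRLG. They formulate edge-based, path-based and tree-based models and compare the LP relaxations. The first two kinds of model choose the paths of each destination separately, while the third forces the paths from a source to form a tree. One of their motivating risks is a disaster that destroys a whole area. We ask whether such regional risks can be met by trees whenever they can be met by paths and, if two trees are not enough, how many are needed.

Two known results suggest that two trees should be enough. The first is that two spanning trees protect every node against every single node failure that does not disconnect it [6,10]. Risk groups were left for future study in the multicast architecture [3] built on such trees. The second is the coarse Menger theorem for two paths, due to Albrechtsen, Huynh, Jacobs, Knappe and Wollan [2] and to Georgakopoulos and Papasoglu [5]. In the form of [2], two node sets are either joined by two paths at distance at least $\ell$, or separated by one ball of radius $129\ell$. Nguyen, Scott and Seymour [11] showed that the analogue for three paths is false. Recent work decomposes graphs along separators of small diameter [1,4]. We know of no earlier result on trees that must avoid such regions for all destinations at once.

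We show that the natural common generalization of the two results is false, even fractionally (Theorem 1). It becomes true with an arbitrarily small fractional violation (Theorem 2), or with six trees in place of two (Theorem 3). The constants in both positive results are independent of the size, degree and topology of the network. All our results concern feasibility, so link costs play no role.

Our counterexample is a subdivided binary tree attached to a path, a shape taken from [11]. The attachment rule and the argument are different. The positive results use shifted distance layers, as in Klein, Plotkin and Rao [7], and $st$-numberings [8], as in [6]. The new step is a pair of distance functions that separates the two trees inside a layer component, however large that component is.

Section 2 defines the model and Section 3 gives the counterexample. Section 4 treats the LP relaxation, Section 5 constructs the six trees, and Section 6 concludes.

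## 2 Regional risk model

Let $1\le r\le R$ be integers. We use the following notation.

- $\operatorname{dist}(u,v)$ is the hop distance in $G$, and $B(v,r)=\{u:\operatorname{dist}(u,v)\le r\}$. The SRLG of radius $r$ at $v$ consists of the links with an end in $B(v,r)$. A source–destination path uses this SRLG exactly when it meets the ball.
- A pair $(d,v)\in D\times V$ is *$R$-avoidable* if some path from $S$ to $d$ misses $B(v,R)$.
- $\mathcal T_s$ is the set of trees rooted at $s\in S$ that contain $D$. For such a tree $t$, the path from $d$ to the root is $t[d]$.
- $\gamma^t_{vd}=1$ if $t[d]$ meets $B(v,r)$, and $\gamma^t_{vd}=0$ otherwise.

Diversity cannot be required for all pairs, since a ball containing $d$ meets every path to $d$. We require it for the $R$-avoidable pairs. Increasing $R$ removes constraints. With a right-hand side $\lambda$, the constraints of the tree-based relaxation of [9] become

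$$
LM_T(r,R,\lambda)\qquad \sum_{t\in\mathcal T_s}w_t=1\quad \forall s\in S,\qquad w\ge0, \tag{1}
$$

$$
\sum_{s\in S}\sum_{t\in\mathcal T_s}\gamma^t_{vd}\,w_t\le\lambda\quad\text{for all $R$-avoidable }(d,v). \tag{2}
$$

The model of [9] has $\lambda=1$. The integer edge-based and path-based models are feasible when every destination $d$ has a path from each source such that, for each $R$-avoidable $(d,v)$, at most one of the two paths meets $B(v,r)$.

A family of trees rooted in $S$ is *$(r,R)$-protecting* if, for every $R$-avoidable $(d,v)$, some member $t$ has $t[d]\cap B(v,r)=\emptyset$.

## 3 Two-tree model

In this section we show that no amount of spare diversity in the paths guarantees two diverse trees.

**Theorem 1** *For every $R\ge1$ there is a connected undirected network, with $D=V\setminus S$, that has the following properties.*

*(a) Every destination has a path from each source such that every ball of radius $R$ meeting both paths contains the destination. Hence the edge-based and path-based models are feasible even for $r=R$.*

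*(b) No nonnegative weights of total 2 on $\mathcal T_{s_1}\cup\mathcal T_{s_2}$ satisfy Eq. 2 with $r=\lambda=1$. Hence, for all $1\le r\le R$, the relaxation $LM_T(r,R,1)$ is infeasible and no two trees are $(r,R)$-protecting.*

*Proof* Put $m=4R+2$. Take a *base path* $p_0p_1\dots p_m$ with $s_1=p_0$ and $s_2=p_m$. For a binary string $x$, let $|x|$ be its length and $\|x\|$ its number of ones. Create a node $u_x$ for each string with $|x|<m$, including the empty string. For $|x|=m$, put $u_x=p_{\|x\|}$.

For every string $x$ with $1\le|x|\le m$, add a path $L_x$ of length $2R+2$ with new inner nodes. Its *lower end* is $u_x$. Its *upper end* is $u_{x'}$, where $x'$ is $x$ without its last digit. Let $d_x$ be the midpoint of $L_x$.

(a) We first find a suitable $s_1$–$s_2$ path $Q$ through a given node $d$. If $d$ is on the base path, let $Q$ be the base path.

Otherwise, $d$ lies on the route that descends from $u_\emptyset$ to the base path according to some string $y$ of length $m$. The strings of length $m$ whose first digit differs from that of $y$ have $m$ consecutive values of $\|\cdot\|$. One of them, $y'$, therefore satisfies $\big|\|y\|-\|y'\|\big|\ge(m-1)/2>2R$. The routes of $y$ and $y'$ together join two base nodes $p_i$ and $p_j$ with $j-i>2R$. Extend them by $p_0\dots p_i$ and $p_j\dots p_m$ to obtain $Q$.

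A path that leaves $Q$ and returns to it must traverse either a whole path $L_x$ or the segment $p_i\dots p_j$. So its length exceeds $2R$. Any two nodes of a ball of radius $R$ are joined inside the ball by a path of length at most $2R$. If both nodes are on $Q$, that path lies in $Q$. Thus the ball meets $Q$ in a subpath, and splitting $Q$ at $d$ proves (a).

(b) Suppose that such weights exist, and discard the trees of weight zero. Both ends of $L_x$ are at distance $R+1$ from $d_x$. By (a), each of them forms an $R$-avoidable pair with $d_x$.

Let $U_x$ be the set of trees $t$ for which $t[d_x]$ leaves $L_x$ through the upper end. The other trees leave through the lower end. By Eq. 2, each class has weight at most 1. The total weight is 2, so each class has weight exactly 1.

Let $e_t(x)$ be the index of the first base node on $t[d_x]$. Define the integer interval
$$I_x=[\,\|x\|,\ \|x\|+m-|x|\,].$$
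It consists of the indices reached by descending from $u_x$. Let $I_x^+$ be $I_x$ extended by one at each end. We prove by downward induction on $|x|\ge1$ that
$$
e_t(x)\notin I_x^+\qquad\text{for all }t\in U_x. \tag{3}
$$

Let $|x|=m$. The paths $t[d_x]$ with $t\notin U_x$ contain $p_{\|x\|}$ and have total weight 1. By Eq. 2, no path $t[d_x]$ with $t\in U_x$ meets $B(p_{\|x\|},1)$. This gives Eq. 3.

Now let $0\le|x|<m$, and assume Eq. 3 for $x0$ and $x1$. Write $I_x=[i,j]$. Then
$$I_{x0}^+=[i-1,j],\qquad I_{x1}^+=[i,j+1],$$
and both intervals contain $I_x$.

Take $t\in U_{x0}$. The path $t[d_{x0}]$ reaches $u_x$. If it continued into $L_{x1}$, it would descend to a base node with index in $I_x$, contrary to Eq. 3 for $x0$. So $x$ is nonempty and the path continues upward along $L_x$. Hence $t\in U_x$ and $e_t(x)=e_t(x0)$.

Both $U_{x0}$ and $U_x$ have weight 1, so they are equal. In the same way $U_{x1}=U_x$, with $e_t(x)=e_t(x1)$. Every $t\in U_x$ thus has $e_t(x)\notin I^+_{x0}\cup I^+_{x1}=I_x^+$, which completes the induction.

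Finally, apply the same step to the empty string. It shows that $U_0$ is empty, although its weight is 1. This contradiction proves (b), since increasing $r$ only tightens Eq. 2. □

The proof of (b) uses only the midpoints $d_x$ as destinations, and only balls far from the destination concerned. The network has $2^{O(R)}$ nodes, and its maximum degree grows with $R$.

## 4 Relaxed tree-based model

In this section we construct a pair of spanning trees from a shift and a set of thresholds. Choosing these at random gives a nearly feasible solution of Eqs. 1–2.

### 4.1 Cells and blocks

Fix a width $W\ge1$ and a shift $\sigma\in\{0,\dots,W-1\}$. We use the following objects.

- A *slab* is a set of nodes $u$ with the same value of $\lfloor(\operatorname{dist}(s_1,u)+\sigma)/W\rfloor$.
- A *cell* is the node set of a component of the subgraph induced by a slab. The distance inside a cell $K$ is $\operatorname{dist}_K$.
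- We attach a dummy node $s_i'$ to each $s_i$ and treat $K_0=\{s_1',s_2'\}$ as one more cell. Balls are still taken in $G$.
- $H$ is the graph on the cells in which two cells are adjacent if a link joins them.
- A *block* is a maximal 2-connected subgraph or a bridge of $H$. Its *root* is its cell nearest to $K_0$.
- For a block $Z$, the set $A(Z)$ consists of the nodes of its root that have a neighbor in another cell of $Z$.

Since $H-K_0$ is connected, $K_0$ belongs to exactly one block. Every other cell $K$ is a non-root cell of exactly one block, denoted by $Z(K)$.

The *chain* of a destination $d$ is the following sequence of blocks. It starts with $Z(K)$ for the cell $K$ containing $d$. Each block with root $K'\ne K_0$ is followed by $Z(K')$.

If $Z$ is on this chain and has root $K'\neq K_0$, then $K'$ separates the cell of $d$ from $K_0$ in $H$. Any walk from that cell first enters $K'$ by an edge of $Z$. Therefore
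$$
A(Z)\text{ meets every path from }S\text{ to }d. \tag{4}
$$

A ball induces a connected subgraph, so a ball contained in a slab is contained in a cell.

### 4.2 A pair of trees

We process the blocks outward from $K_0$. For each block $Z$ we need nonempty sets $A_1(Z)$ and $A_2(Z)$ with union $A(Z)$. They may overlap. For the block containing $K_0$ we take $A_i(Z)=\{s_i'\}$. The other choices are made in Section 4.3.

Replace the root of $Z$ by two adjacent vertices $\nu_1,\nu_2$. Join $\nu_i$ to every non-root cell of $Z$ that has a neighbor in $A_i(Z)$. The resulting graph is 2-connected. Indeed, after deleting one $\nu_i$, the non-root cells remain connected and are attached to the other. After deleting a non-root cell, every remaining cell still reaches $\nu_1$ or $\nu_2$.

The $st$-numbering theorem [8] states that, for any edge $st$ of a 2-connected graph, the vertices can be ordered with $s$ first and $t$ last so that every other vertex has an earlier and a later neighbor. Apply it to $\nu_1\nu_2$. For each non-root cell $K$ of $Z$, define:

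- $X_1(K)$, the nodes of $K$ with a neighbor in an earlier non-root cell of $Z$ or in $A_1(Z)$;
- $X_2(K)$, the nodes of $K$ with a neighbor in a later non-root cell of $Z$ or in $A_2(Z)$;
- $\psi_i(u)=\operatorname{dist}_K(u,X_i(K))$ and $\varphi(u)=\psi_1(u)-\psi_2(u)$, for $u\in K$.

Both sets $X_i(K)$ are nonempty. In $T_i$, a node of $K\setminus X_i(K)$ takes as its parent a neighbor in $K$ with smaller $\psi_i$. A node of $X_i(K)$ takes a neighbor that witnesses its membership in $X_i(K)$.

Following parents moves monotonically through the order of each block and leaves the block through $A_i(Z)$. It eventually reaches $s_i'$. After the dummy nodes are deleted, $T_i$ is therefore a spanning tree rooted at $s_i$. Each path $T_i[d]$ meets a cell in at most one subpath, along which $\psi_i$ drops by one at each step.

**Lemma 1** *(a) Every node $u\in V$ has $\min\{\psi_1(u),\psi_2(u)\}<W$.*

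*(b) Suppose that $T_1[d]$ and $T_2[d]$ both meet a cell $K$ not containing $d$. Then $K$ is the root of a block $Z$ on the chain of $d$, and $T_i[d]$ enters $K$ at a node of $A_i(Z)$.*

*Proof* (a) Let $u\in K$. Follow a shortest path from $u$ to $s_1$, and continue to $s_1'$. After fewer than $W$ steps this path reaches its last node $u'$ in $K$, and it never returns to $K$. The next cell is thus joined to $K_0$ in $H-K$, so it belongs to $Z(K)$. It is earlier than $K$, later than $K$, or the root. In each case $u'\in X_1(K)\cup X_2(K)$.

(b) Both paths traverse the blocks of the chain of $d$. In each block they start from the same cell. Then $T_1[d]$ visits only earlier cells and $T_2[d]$ only later cells, until they enter the root through $A_1(Z)$ and $A_2(Z)$, respectively. □

Put $h=W+4r$. The next lemma shows that, up to the additive error $h$, the function $\varphi$ falls at unit rate along $T_1$ and rises at unit rate along $T_2$.

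**Lemma 2** *Let $B(v,r)$ lie in a cell $K$, let $x\in K$, and write $\ell(x)=\operatorname{dist}_K(x,v)$.*

*(a) Let $\psi$ be the distance in $K$ to some nonempty subset of $K$. If a shortest path in $K$ from $x$ to that subset meets $B(v,r)$, then $\ell(x)\le\psi(x)-\psi(v)+2r$.*

*(b) If $T_1[x]$ meets $B(v,r)$, then $\varphi(x)-\varphi(v)\ge\ell(x)-h$. If $T_2[x]$ meets $B(v,r)$, then $\varphi(v)-\varphi(x)\ge\ell(x)-h$.*

*Proof* (a) Let the path meet the ball at $y$. A shortest path from $v$ to $y$ lies in the ball, so $\operatorname{dist}_K(y,v)\le r$. Hence
$$\ell(x)\le\psi(x)-\psi(y)+r\le\psi(x)-\psi(v)+2r.$$

(b) By symmetry it suffices to treat $T_1$. Part (a) gives $\psi_1(x)-\psi_1(v)\ge\ell(x)-2r$. It remains to show that $\psi_2(x)-\psi_2(v)\le W+2r$. This is clear if $\psi_2(x)<W$. Otherwise $\psi_1(x)<W$ by Lemma 1(a), and
$$\psi_2(x)-\psi_2(v)\le\ell(x)\le\psi_1(x)+2r<W+2r. \qquad\square$$

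### 4.3 Thresholds and the LP bound

Let $Z$ be a block with root $K\ne K_0$. When $Z$ is processed, $\varphi$ is already defined on $K$. Choose $a,b\in A(Z)$, possibly equal, that maximize $\delta_Z=\operatorname{dist}(a,b)$. Name them so that $\varphi(a)\le\varphi(b)$, and define
$$f_Z(x)=2\varphi(x)+\operatorname{dist}(a,x)\qquad(x\in K).$$
Then
$$
f_Z(b)-f_Z(a)\ge\delta_Z,\qquad |f_Z(x)-f_Z(y)|\le5\operatorname{dist}_K(x,y). \tag{5}
$$
For a *threshold* $\theta_Z\in[f_Z(a),f_Z(b)]$, we set
$$A_1(Z)=\{x\in A(Z):f_Z(x)\le\theta_Z\},\qquad A_2(Z)=\{x\in A(Z):f_Z(x)\ge\theta_Z\}.$$
These sets contain $a$ and $b$, respectively, and their union is $A(Z)$.

**Lemma 3** *Let $R\ge2h$, let $(d,v)$ be $R$-avoidable, and let $B(v,r)$ lie in a cell $K$. If $T_1[d]$ and $T_2[d]$ both meet $B(v,r)$, then $K$ is the root of a block $Z$ on the chain of $d$, and:*

*(a) $|\theta_Z-f_Z(v)|\le2h$;*

*(b) some $x\in A(Z)$ has $\operatorname{dist}_K(x,v)\le2h$;*

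*(c) $\delta_Z>R-2h$.*

*Proof* Suppose that $d\in K$. Adding the two inequalities of Lemma 2(b) for $x=d$ gives $\ell(d)\le h$. Then $d\in B(v,R)$, contrary to avoidability.

So Lemma 1(b) applies. Let $T_i[d]$ enter $K$ at $x_i\in A_i(Z)$. We have $f_Z(x_1)\le\theta_Z\le f_Z(x_2)$ and $|\operatorname{dist}(a,x_i)-\operatorname{dist}(a,v)|\le\ell(x_i)$. Lemma 2(b) now gives
$$
\theta_Z-f_Z(v)\ \ge\ f_Z(x_1)-f_Z(v)\ \ge\ \ell(x_1)-2h,
$$
$$
f_Z(v)-\theta_Z\ \ge\ f_Z(v)-f_Z(x_2)\ \ge\ \ell(x_2)-2h.
$$
These inequalities imply (a). Their sum gives $\ell(x_1)+\ell(x_2)\le4h$, which implies (b).

By (b), $A(Z)\subseteq B(v,2h+\delta_Z)$. Some path from $S$ to $d$ misses $B(v,R)$, and by Eq. 4 it meets $A(Z)$. This proves (c). □

**Theorem 2** *Let $G$ be connected and undirected, let $r,k\ge1$ be integers, and let $R\ge80k^2r$. There is a random pair of spanning trees $T_1,T_2$, rooted at $s_1,s_2$, such that every $R$-avoidable pair $(d,v)$ satisfies*
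$$\Pr\big[\,T_1[d]\text{ and }T_2[d]\text{ both meet }B(v,r)\,\big]\le1/k.$$
*In particular, $LM_T(r,R,1+1/k)$ is feasible.*

*Proof* Take $W=4kr$. Then $h\le8kr$ and $R\ge(8k+2)h$. Choose $\sigma$ uniformly. When a block is processed, choose its threshold uniformly from its interval, using fresh randomness.

Fix an $R$-avoidable pair $(d,v)$. The distances from $s_1$ to the nodes of $B(v,r)$ lie among $2r+1$ consecutive integers. So the ball fails to lie in a cell with probability at most $2r/W=1/(2k)$.

Now condition on a shift for which the ball lies in a cell $K$. By Lemma 3, both paths can meet the ball only if $K$ is the root of a block $Z$ on the chain of $d$ with $\delta_Z>R-2h$. This block is determined by $\sigma$, $d$ and $v$.

Condition also on the thresholds chosen before $Z$, which determine $f_Z$. By Eq. 5, $\theta_Z$ is uniform on an interval of length greater than $R-2h$. The event in Lemma 3(a) therefore has probability at most $4h/(R-2h)\le1/(2k)$. Adding the two bounds proves the first claim.

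For $t\in\mathcal T_{s_i}$, put $w_t=\Pr[T_i=t]$. The left side of Eq. 2 is the expected number of the two paths that meet the ball. This is at most $1+1/k$. □

By averaging, for any nonnegative weights on the $R$-avoidable pairs, some single pair of trees violates diversity on at most a $1/k$ fraction of the weight.

## 5 Six-tree model

In this section we remove the randomness. A third tree covers the places where a threshold fails, and a second shift covers the slab boundaries.

### 5.1 Construction

**Theorem 3** *For every connected undirected network and every $r\ge1$, an $(r,228r)$-protecting family of six spanning trees can be constructed in polynomial time. Four of the trees are rooted at $s_1$ and two at $s_2$.*

*Proof* Take $W=4r$, so that $h=8r$, and put $R=228r$. We use the two shifts $\sigma=0$ and $\sigma=2r$. Their slab boundaries alternate at spacing $2r$, so every ball of radius $r$ lies in a cell for at least one shift. For each shift we construct three trees.

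We first construct a tree $T_3$ rooted at $s_1$, again working outward from $K_0$. It leaves each block $Z$ through a single node $c_Z\in A(Z)$. For the block containing $K_0$, put $c_Z=s_1'$.

Suppose that $c_Z$ has been chosen. The non-root cells of $Z$ induce a connected subgraph of $H$. Take a spanning tree of this subgraph, rooted at a cell adjacent to $c_Z$. In each of these cells $K$, choose one exit node with a link to the parent cell or, in the first cell, with a link to $c_Z$. That link gives the exit node its parent in $T_3$.

Let $\psi_3$ be the distance in $K$ to the exit node. Every other node of $K$ takes as its parent a neighbor in $K$ with smaller $\psi_3$. For each block $Z'$ with root $K$, choose $c_{Z'}$ to minimize $\psi_3$ over $A(Z')$. This defines $T_3$.

Next we construct $T_1$ and $T_2$ as in Section 4. For $\theta_Z$ we take whichever of $f_Z(a)$ and $f_Z(b)$ is farther from $f_Z(c_Z)$. By Eq. 5,
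$$
|\theta_Z-f_Z(c_Z)|\ge\delta_Z/2. \tag{6}
$$

Let $(d,v)$ be $R$-avoidable, and use a shift for which $B(v,r)$ lies in a cell $K$. Suppose that all three paths from $d$ meet this ball. Let $Z$ and $x$ be given by Lemma 3. Then
$$|\theta_Z-f_Z(v)|\le16r,\qquad \ell(x)\le16r,\qquad \delta_Z>212r.$$

The path $T_3[d]$ enters $K$ at $c_Z$, and its part in $K$ is a shortest path to the exit node. Lemma 2(a) and the choice of $c_Z$ give
$$
\ell(c_Z)\le\psi_3(c_Z)-\psi_3(v)+2r\le\psi_3(x)-\psi_3(v)+2r\le\ell(x)+2r\le18r.
$$
By Eq. 5,
$$|\theta_Z-f_Z(c_Z)|\le16r+5\cdot18r=106r<\delta_Z/2.$$
This contradicts Eq. 6, so one of the three paths misses the ball.

The construction uses only shortest paths, blocks and $st$-numberings, so it runs in polynomial time. □

### 5.2 Necessity of the assumptions

The next lemma shows that Theorem 3 needs both the enlargement and the use of links in either direction.

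**Lemma 4** *Let $n\ge2$ and $R\ge1$.*

*(a) In some undirected network, every $(1,1)$-protecting family has at least $n$ trees.*

*(b) In some directed network, every $(1,R)$-protecting family has at least $n$ trees. Here paths respect directions and balls ignore them.*

*Proof* In both examples there is a single destination $d$.

(a) Join $s_1$ to $d$ by $n$ internally disjoint paths of length 4, with midpoints $q_1,\dots,q_n$. Attach $s_2$ to $s_1$. For each $j$, add a node $z_j$ adjacent to all $q_i$ with $i\ne j$.

The $j$th path misses $B(z_j,1)$, so $(d,z_j)$ is 1-avoidable. Every path from $S$ to $d$ contains a midpoint. If it misses $B(z_j,1)$, it contains $q_j$ and no other midpoint. So $n$ different paths are required.

(b) Take the directed paths
$$s_1\,\alpha_1x_1\,\alpha_2x_2\cdots\alpha_nx_n\qquad\text{and}\qquad s_2\,y_1\beta_1\,y_2\beta_2\cdots y_n\beta_n,$$
with $d=\beta_n$, and add the rungs $\alpha_j\to\beta_j$. Replace each of these arcs by a directed path of length $R+1$. Then add nodes $z_j$ with arcs $x_j\to z_j$ and $y_j\to z_j$.

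The path from $s_1$ to $d$ through rung $j$ misses $B(z_j,R)$. Any path from $S$ to $d$ that misses $B(z_j,1)=\{z_j,x_j,y_j\}$ must use rung $j$. No directed path uses two rungs, so again $n$ different paths are required. □

## 6 Conclusion

The table summarizes the models for undirected networks with regional SRLGs.

| Model | Guarantee |
|---|---|
| Two trees, or $LM_T$ with $\lambda=1$ | Can be infeasible for every $R$, even when the edge-based model is feasible at radius $R$ |
| $LM_T$ with $\lambda=1+1/k$ | Always feasible for $R\ge80k^2r$ |
| Six trees | An $(r,228r)$-protecting family always exists |

Under regional risks, the tree-based model can therefore differ from the edge-based and path-based models in feasibility, and not only in the strength of its bound.

Consider the least number of trees that suffices in all connected undirected networks when $R$ may depend only on $r$. Theorems 1 and 3 place it between three and six, and we have not determined its exact value. We also leave open whether two trees suffice in planar networks, and whether one bounded family of trees can serve all radii at once.
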